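# Worst-Group Accuracy under Domain Label Noise via Ridge Regression on Two Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Downsampling and upweighting protect the worst-group accuracy (WGA) of a retrained last layer, but both depend on domain annotations. Stromberg et al. (2024) showed that, in a symmetric four-group model with squared loss, the two methods have the same WGA, which falls to that of empirical risk minimization as the annotations become noisier. We give a short geometric proof of this theorem. The training problem is a ridge regression on two vectors of equal length, and noise turns its solution away from the minority vector. The proof needs no mixture covariance, no Sherman–Morrison formula and no derivative in the noise level. We also make explicit two conditions that the original proof uses but its statement omits, and we show that the theorem is false if either is dropped.

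## 1 Introduction

Last-layer retraining fits a linear classifier to the frozen features of a pretrained network. When the data split into groups, each determined by a class and a domain, such a classifier is often judged by its accuracy on the group where it does worst. Two standard ways to raise this worst-group accuracy (WGA) are to downsample (DS) the large groups and to upweight (UW) the small ones. Both require domain annotations, and these may be wrong.

The main theorem of Stromberg et al. (2024, Theorem 3.7) describes what wrong annotations cost. Suppose each domain label is flipped with probability $p$. Then DS and UW have equal WGA, and as $p$ grows to $1/2$ this value decreases to the WGA of unmodified empirical risk minimization (ERM).

Their proof uses five lemmas. It computes the covariance of the four-group mixture and inverts it by two applications of the Sherman–Morrison formula. It then obtains the WGA in closed form, substitutes a noise-dependent prior, and determines the sign of a three-factor derivative in $p$.

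### 1.1 Our Contributions

We prove the theorem without computing the WGA. Two observations replace the calculation.

(i) After whitening, the four group means are $\pm u_+$ (majority) and $\pm u_-$ (minority), and the risk is a ridge regression objective on the two points $u_+$ and $u_-$. The orthogonality assumption of the model says exactly that $|u_+|=|u_-|$.

(ii) Because the lengths agree, *subtracting the two optimality equations* gives the direction of the classifier:
$$
u_-+r\,u_+,\qquad r=\frac{\kappa+1/q_-}{\kappa+1/q_+}.
$$
Here $q_-$ and $q_+$ are the minority and majority masses used in training, and $\kappa\ge0$ is a constant. Noise lowers $q_-$ and raises $q_+$. So $r$ grows, and the classifier turns away from $u_-$.

The argument also identifies all cases of equality. Separately, we give counterexamples showing that two conditions implicit in the original proof belong in the statement.

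### 1.2 Related Works

The model comes from the study of mixup by Yao et al. (2022). Welfert et al. (2024) treat the noiseless Gaussian case, using explicit least-squares weights and a derivative analysis. The equivalence of DS and UW appears both there and in Stromberg et al. (2024). We take from the latter the plan of viewing noisy balancing as a change of the minority prior. Theirs is the only earlier proof of the noisy theorem that we know.

Gaussian models with a core and a spurious feature were analyzed by Sagawa et al. (2020). Behnia et al. (2022) and Lai and Muthukumar (2024) merge the four groups of such a model into two by multiplying label and attribute, and we borrow this device. Proposition 2 of *Certified Edits* (arXiv:2612.42317) shows that Gaussian WGA decreases with the ratio of spurious to core weight. Our last step is a geometric form of that fact. Pan et al. (2026) study how accuracy depends on group proportions by differentiating optimality equations.

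Our least-squares tools are classical. Input noise acts as a ridge penalty (Bishop, 1995), and a ridge solution is a combination of the data points weighted by their residuals (Saunders et al., 1998). We derive what we need of both.

**Our work** adds the use of equal lengths in the residual equations, which makes the monotonicity visible by inspection, and the counterexamples of Appendix B. The proofs rely on none of the results cited above.

## 2 Problem Setup

A sample consists of features $X\in\mathbb R^m$, a class $Y\in\{0,1\}$ and a domain $D\in\{R,B\}$. Its group is $(Y,D)$, and $\pi^{(y,d)}$ is the probability of group $(y,d)$. A parameter $\theta=(w,b)$ gives the score $f_\theta(x)=w^Tx+b$ and the prediction $\hat Y=\mathbf 1\{f_\theta(X)>1/2\}$. We evaluate it on the true groups:
$$
\mathrm{WGA}(\theta)=\min_{y,d}P(\hat Y=Y\mid Y=y,D=d).
$$
All risks are population risks with loss $\ell_\theta=(f_\theta(X)-Y)^2$. In particular, $\theta_{\rm ERM}$ minimizes $\mathbb E[\ell_\theta]$.

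### 2.1 Data Augmentation

The learner observes an annotation $\tilde D$ in place of $D$. Let $\tilde\pi^{(y,d)}=P(Y=y,\tilde D=d)$, which is positive in the model below, and set
$$
c=\frac1{4\tilde\pi^{(Y,\tilde D)}}.
$$

**Downsampling** keeps a sample with probability $\tilde\pi_{\min}/\tilde\pi^{(Y,\tilde D)}$, where $\tilde\pi_{\min}$ is the smallest observed prior. The parameter $\theta^{(p)}_{\rm DS}$ minimizes the expected loss of a retained sample.

**Upweighting** keeps every sample. The parameter $\theta^{(p)}_{\rm UW}$ minimizes $\mathbb E[c\,\ell_\theta]$.

### 2.2 Domain Noise

The annotation $\tilde D$ is obtained by flipping $D$ with probability $p\in[0,1/2]$, independently of $(X,Y,D)$. We write $P$ for the joint law of $(X,Y,D,\tilde D)$. The ERM objective does not involve $\tilde D$, so it does not depend on $p$.

## 3 Theoretical Guarantees

We begin by identifying the distribution on which both methods train.

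**Proposition 3.1.** *DS and UW both minimize $\mathbb E_Q[\ell_\theta]$, where $Q$ is the probability law with density $c$ relative to $P$.*

*Proof.* Each observed group contributes $1/4$ to $\mathbb E[c]$, so $Q$ is a probability law. The claim for UW is then its definition. DS keeps a sample with probability proportional to $c$, so a retained sample has law $Q$ by Bayes' rule. ∎

The next four assumptions are those of Stromberg et al. (2024).

**Assumption 3.2.** In group $(y,d)$, $X$ has mean $\mu^{(y,d)}$ and a covariance $\Sigma$ shared by all groups. For each $a\ne0$, the conditional CDF $F$ of $a^T(X-\mu^{(y,d)})$ is strictly increasing and symmetric, meaning that $F(-x)=1-F(x)$ for all $x$.

Strict monotonicity makes $\Sigma$ positive definite. Symmetry and right-continuity make $F$ continuous.

**Assumption 3.3.** For some $\pi_0\in(0,1/4]$, the minority groups have $\pi^{(0,R)}=\pi^{(1,B)}=\pi_0$, and the majority groups have $\pi^{(1,R)}=\pi^{(0,B)}=1/2-\pi_0$.

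**Assumption 3.4.** The means form a parallelogram: $\Delta_D=\mu^{(1,d)}-\mu^{(0,d)}$ does not depend on $d$. Equivalently, $\Delta_C=\mu^{(y,B)}-\mu^{(y,R)}$ does not depend on $y$.

**Assumption 3.5.** $\Delta_C^T\Sigma^{-1}\Delta_D=0$.

The original proof uses two further conditions. Just before its Lemma A.2, it introduces a single standardized CDF $\Phi$, which then serves for every group and for all the weight vectors being compared. Also, its formula for the WGA at $p=0$ is defined only if $\Delta_D\neq0$. We record both conditions.

**Assumption 3.6 (implicit in the original proof).**

(a) The conditional CDF $\Phi$ of $a^T(X-\mu^{(y,d)})/\sqrt{a^T\Sigma a}$ is the same for every group and every $a\ne0$.

(b) $\Delta_D\ne0$.

Part (a) holds for Gaussian groups, and more generally for translates of one elliptical law. Appendix B shows that the inequality below fails if either part is omitted.

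**Theorem 3.7 (Stromberg et al., 2024).** *Under Assumptions 3.2–3.6, for every $p\in[0,1/2]$ the three minimizers exist and are unique, and*
$$
\mathrm{WGA}(\theta_{\rm ERM})\le \mathrm{WGA}(\theta^{(p)}_{\rm DS})=\mathrm{WGA}(\theta^{(p)}_{\rm UW}),
$$
*with equality if $p=1/2$ or $\pi_0=1/4$. The common WGA of DS and UW is $\Phi(M(p))$ for a real-analytic function $M$ on $[0,1/2]$. It is strictly decreasing in $p$ if $\pi_0<1/4$ and $\Delta_C\ne0$, and constant otherwise.*

The last two sentences make the original claim of smooth degradation precise. The WGA is always continuous in $p$, and it is as smooth as $\Phi$. For Gaussian groups it is analytic.

*Proof Sketch.* The law $Q$ differs from the data law only in its minority mass, which decreases with $p$. The least-squares direction is $u_-+ru_+$, where $r\ge1$ increases as that mass decreases. The WGA is a decreasing function of the angle between this direction and $u_-$, and the angle grows with $r$. Appendix A gives the complete proof.

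## 4 Discussion

Each part of the model has a separate role in the proof. The priors and the noise determine the minority mass. The first two moments determine how the classifier turns when this mass changes, with orthogonality entering as the equality of two lengths. The shape of the groups matters only at the end, when an angle is converted into an accuracy.

The classifier therefore turns away from the minority for any group distributions with the stated moments. Whether this hurts the minority depends on their shape. In Appendix B.1, a small turn improves every group.

## 5 Broader Impacts and Limitations

This paper simplifies a known guarantee and proposes no new method. Like the original result, it concerns population least squares, binary classes and domains, and symmetric noise. It does not certify the fairness of a model trained on finite data.

We do not prove the theorem from Assumptions 3.2–3.5 alone, because on that reading it is false. We prove all of its conclusions under the conditions used in its original proof.

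## References

- T. Behnia, K. Wang and C. Thrampoulidis. On how to avoid exacerbating spurious correlations when models are overparameterized. arXiv:2206.12739, 2022.
- C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation* 7(1):108–116, 1995.
- *Certified Edits: Automatic Shortcut Edits with a Per-Class Label Test.* Preprint, arXiv:2612.42317.
- K.-W. Lai and V. Muthukumar. Sharp analysis of out-of-distribution error for "importance-weighted" estimators in the overparameterized regime. arXiv:2405.06546, 2024.
- Z. Pan, Y. Wang, S. Lu and X. Wang. Guiding data allocation for robust subpopulation generalization. arXiv:2611.12884, 2026.
- S. Sagawa, A. Raghunathan, P. W. Koh and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.
- C. Saunders, A. Gammerman and V. Vovk. Ridge regression learning algorithm in dual variables. *ICML*, 1998.
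- N. Stromberg, R. Ayyagari, M. Welfert, S. Koyejo, R. Nock and L. Sankar. Robustness to subpopulation shift with domain label noise via regularized annotation of domains. arXiv:2402.11039, 2024. Published in *TMLR* as "For robust worst-group accuracy, ignore group annotations." Our comparisons and numbering refer to the arXiv version.
- M. Welfert, N. Stromberg and L. Sankar. Theoretical guarantees of data augmented last layer retraining methods. arXiv:2405.05934, 2024.
- H. Yao, Y. Wang, S. Li, L. Zhang, W. Liang, J. Zou and C. Finn. Improving out-of-distribution robustness via selective augmentation. *ICML*, 2022.

## Appendix A: Proof of Theorem 3.7

By Proposition 3.1, it suffices to study least squares under $Q$. We show in turn that:

1. more noise leaves less mass on the minority;
2. less minority mass puts more of the majority vector into the classifier;
3. more of the majority vector lowers the WGA.

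An invertible affine change of features preserves the assumptions and the family of affine scores. We may therefore take $\Sigma=I$ and center the parallelogram of means at the origin. Let $S=2Y-1$, and let $T$ be $+1$ on the majority groups and $-1$ on the minority groups. By Assumption 3.3, $S$ is a uniform sign independent of $T$. With $u_\pm=(\Delta_D\mp\Delta_C)/2$, Assumptions 3.4 and 3.5 give
$$
\mathbb E[X\mid S,T]=S\,u_T,\qquad |u_+|=|u_-|=:L .
$$

**Step 1: the minority mass.** Put $\rho=\mathbb E[T]=1-4\pi_0\in[0,1)$ and $\eta=1-2p$. Flipping the domain flips $T$, so the learner observes $\tilde T=TN$, where $N$ is an independent sign with mean $\eta$. The observed group $(S,\tilde T)=(s,t)$ has probability $(1+\rho\eta t)/4$. Hence
$$
c=\frac1{1+\rho\eta\tilde T}=\frac{1-\rho\eta\tilde T}{1-\rho^2\eta^2}.
$$
If $p=1/2$ or $\pi_0=1/4$, then $c\equiv1$, so DS and UW coincide with ERM.

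In general $c$ depends only on $(T,N)$, so the law of $(X,S)$ given $T$ is the same under $Q$ as under $P$. Let $q_\pm=Q(T=\pm1)>0$. Since $\mathbb E[T\tilde T]=\eta$,
$$
q_+-q_-=\mathbb E[cT]=\frac{\rho-\rho\eta^2}{1-\rho^2\eta^2}
=\rho-\frac{\rho(1-\rho^2)\eta^2}{1-\rho^2\eta^2}. \tag{1}
$$
As $p$ goes from $0$ to $1/2$, the last numerator decreases and its denominator increases. So $q_+$ rises from $1/2$ and $q_-$ falls from $1/2$, strictly if $\pi_0<1/4$.

**Step 2: the classifier.** Write $2f_\theta(x)-1=v\cdot x+\beta$, so that $4\ell_\theta=(v\cdot X+\beta-S)^2$. Given $(S,T)$, the quantity being squared has variance $|v|^2$ and mean $\beta-S(1-v\cdot u_T)$. Averaging over the uniform sign $S$ removes the cross term:
$$
4\,\mathbb E_Q[\ell_\theta]=\beta^2+|v|^2+\sum_{t=\pm}q_t(1-v\cdot u_t)^2. \tag{2}
$$
This strictly convex quadratic has a unique minimizer, at which $\beta=0$ and
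$$
v=\lambda_+u_++\lambda_-u_-,\qquad\text{where}\quad \frac{\lambda_t}{q_t}=1-v\cdot u_t\quad(t=\pm). \tag{3}
$$
Let $\kappa=L^2-u_+\cdot u_-\ge0$. Subtract the two equations for $\lambda_t$ and use $|u_+|=|u_-|$:
$$
\frac{\lambda_-}{q_-}-\frac{\lambda_+}{q_+}=v\cdot u_+-v\cdot u_-=\kappa(\lambda_+-\lambda_-). \tag{4}
$$
Therefore
$$
\lambda_+=r\lambda_-,\qquad r=\frac{\kappa+1/q_-}{\kappa+1/q_+}\ge1. \tag{5}
$$
By Step 1, $r$ is strictly increasing in $p$ if $\pi_0<1/4$, and $r\equiv1$ otherwise.

To fix the sign, multiply the same two equations by $\lambda_t$ and add. This gives $\lambda_++\lambda_-=|v|^2+\sum_t q_t(1-v\cdot u_t)^2$, which is positive whether or not $v=0$. So $\lambda_+\ge\lambda_->0$. Thus $v$ is a positive multiple of $u_-+ru_+$, and (4) gives $v\cdot u_+\ge v\cdot u_-$.

**Step 3: the angle.** We have $v\ne0$, since $u_\pm\cdot\Delta_D=|\Delta_D|^2/2>0$. The prediction is $\mathbf 1\{v\cdot X>0\}$. By Assumption 3.6(a) and symmetry, its accuracy on group $(S,T)=(s,t)$ is $\Phi(v\cdot u_t/|v|)$. The minimum is attained at $t=-1$, so
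$$
\mathrm{WGA}=\Phi(M),\qquad M=\frac{u_-\cdot(u_-+ru_+)}{|u_-+ru_+|}=L\cos\psi, \tag{6}
$$
where $\psi$ is the angle between $u_-$ and $u_-+ru_+$. The function $M$ is analytic in $p$, because $r$ is a rational function of $p$ with no pole on $[0,1/2]$.

If $\Delta_C=0$, then $u_+=u_-$ and $\psi=0$ for all $p$. Otherwise $u_+\ne\pm u_-$, and we can choose orthonormal coordinates in their plane with $u_-=L(1,0)$ and $u_+=L(\cos\gamma,\sin\gamma)$, where $0<\gamma<\pi$. Then $0<\psi<\pi$ and
$$
\cot\psi=\frac{1+r\cos\gamma}{r\sin\gamma}=\cot\gamma+\frac1{r\sin\gamma}.
$$
So $\psi$ strictly increases with $r$, and $\Phi(L\cos\psi)$ strictly decreases.

The WGA is thus strictly decreasing in $p$ when $\pi_0<1/4$ and $\Delta_C\ne0$, and constant otherwise. Its value at $p=1/2$ is that of ERM, which completes the proof. ∎

*Remark.* The closed form of Stromberg et al. (2024) is not needed above, but it follows from (5) and (6). In whitened coordinates $\kappa=|\Delta_C|^2/2$, and $u_-+ru_+$ is a positive multiple of $\Delta_D-\tau\Delta_C$ with $\tau=(r-1)/(r+1)$. Hence
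$$
\tau=\frac{q_+-q_-}{1+q_+q_-|\Delta_C|^2},\qquad
M=\frac{|\Delta_D|^2-\tau|\Delta_C|^2}{2\sqrt{|\Delta_D|^2+\tau^2|\Delta_C|^2}} .
$$
Their effective minority prior is $q_-/2$.

## Appendix B: Counterexamples without Assumption 3.6

This appendix is not needed for the proof of Theorem 3.7. Steps 1 and 2 did not use Assumption 3.6, so they apply to both examples.

### B.1 Projections with Different Shapes

Take $m=2$, $\pi_0=1/6$ and $u_\pm=(21/22,\pm1/2)$. Let
$$
X=S\,u_T+Z,\qquad Z=\sqrt{1-\varepsilon^2}\,\xi+\varepsilon G,\qquad 0<\varepsilon<1.
$$
Here $\xi$ is uniform on $\{\pm1\}^2$, $G$ is standard Gaussian, and $\xi$, $G$ and $(S,T)$ are independent.

Then $\Sigma=I$, and every nonzero projection of $Z$ has a symmetric, everywhere positive density. The vectors $\Delta_D=(21/11,0)$ and $\Delta_C=(0,-1)$ are orthogonal. So Assumptions 3.2–3.5 and 3.6(b) hold.

The accuracy of a direction $v$ on group $(s,t)$ is $P(v\cdot Z<v\cdot u_t)$. As $\varepsilon\to0$, this tends to $P(v\cdot\xi<v\cdot u_t)$, provided the threshold is not a value of $v\cdot\xi$. The learned directions do not depend on $\varepsilon$.

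- For DS and UW at $p=0$, we have $r=1$ and may take $v=(1,0)$. Then $v\cdot\xi=\pm1$ and both thresholds equal $21/22$. Every group accuracy tends to $1/2$.
- For ERM, we have $q_-=1/3$ and $\kappa=1/2$, so $r=7/4$ and we may take $v=(7,1)$. Then $v\cdot\xi$ is uniform on $\{\pm6,\pm8\}$. The thresholds $68/11$ and $79/11$ both lie strictly between $6$ and $8$. Every group accuracy tends to $3/4$.

For all sufficiently small $\varepsilon>0$, therefore, $\mathrm{WGA}(\theta_{\rm ERM})>\mathrm{WGA}(\theta^{(0)}_{\rm DS})$.

### B.2 Equal Class Means

Take Gaussian groups with $\Delta_D=0$, $\Delta_C\ne0$ and $\pi_0<1/4$. Assumptions 3.2–3.5 and 3.6(a) hold, and $u_+=-u_-\ne0$. By Step 2, $v$ is a positive multiple of $(r-1)u_+$.

For DS and UW at $p=0$, this gives $v=0$. The prediction is always $0$, so the WGA is $0$. For ERM we have $r>1$, and the WGA is $\Phi(-L)>0$. The inequality of Theorem 3.7 again fails.
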